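\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\head}{head}
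\DeclareMathOperator{\Out}{Out}
\allowdisplaybreaks

\begin{document}
\title{A spread hypergraph Moore bound\\ and refutation witnesses for smoothed CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypergraph Moore bound says that a $k$-uniform hypergraph with $n$ vertices and $m\gtrsim n(n/r)^{k/2-1}$ hyperedges has an even cover of size $O(r\log n)$. We prove a stronger conclusion at the same density, for every fixed $k\ge2$ and $r\le n/2$. There is a \emph{random} even cover with more than $r$ hyperedges that splits into $O(\log(m/r))$ parts of size at most $r$, each of which is, up to a constant, as spread as a uniformly random set of $r$ hyperedges.

We use this to obtain a trade-off between density and \emph{witness size} for constraint satisfaction problems on worst-case hypergraphs. For every fixed $k\ge3$ and $1\le s\le n/2$, a smoothed $k$-SAT formula with constant smoothing probability and at least
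\[
 \widetilde O(n)\cdot (n/s)^{\frac k2-1-\frac{k-2}{2(k+2)}}
\]
clauses has, with high probability, a witness of unsatisfiability that can be checked in time $n^{O(s)}$. The spectral algorithms with this running time need the exponent $\frac k2-1$. For smoothed formulas, such a saving was known only for witnesses of polynomial size, and our exponent improves on that case as well for every even $k\ge4$.

Along the way we show that semirandom $k$-XOR can be refuted to accuracy $\eps$ in time $n^{O(r)}$ from $O(n(n/r)^{k/2-1}\eps^{-2}\log n)$ constraints, for odd as well as even $k$. This answers a question of Hsieh, Kothari and Mohanty, whose bound for odd $k$ has $\eps^{-4}$.
\end{abstract}

\section{Introduction}

How evenly can the short cycles of a dense hypergraph be distributed over its hyperedges? By a cycle we mean an \emph{even cover}, a nonempty set of hyperedges that contains each vertex an even number of times. The existence of one short even cover is now well understood. To refute a Boolean formula, however, one needs many even covers, and the strength of the refutation depends on how they overlap.

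\medskip
\noindent\textbf{Hypergraph Moore bound.}
The Moore bound for irregular graphs is due to Alon, Hoory and Linial~\cite{AHL02}. Following work of Naor and Verstra\"ete~\cite{NV08}, Feige~\cite{Fei08} conjectured that a $k$-uniform hypergraph with $n$ vertices and $m\gtrsim n(n/r)^{k/2-1}$ hyperedges has an even cover of size $O(r\log n)$. Guruswami, Kothari and Manohar~\cite{GKM22} proved this with a polylogarithmic loss in $m$, using the Kikuchi matrices of~\cite{WAM19}. Hsieh, Kothari and Mohanty~\cite{HKM23} brought the loss down to one logarithm. It was removed in 2026 by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW26} and by Schmidhuber and Hastings~\cite{SH26}.

\medskip
\noindent\textbf{Refutation algorithms.}
A $k$-XOR instance on a hypergraph $\cH$ has a constraint $x_C=b_C$ for each $C\in\cH$, where $x\in\{\pm1\}^n$ and $x_C=\prod_{v\in C}x_v$. It is \emph{semirandom} if $\cH$ is arbitrary and the signs $b_C$ are independent and uniform. A \emph{$p$-smoothed} $k$-SAT formula~\cite{Fei07} is obtained from an arbitrary formula, with $k$ distinct variables in each clause, by negating each literal independently with probability $p\in(0,1/2]$. The case $p=1/2$ is again called semirandom. In both problems, with $p$ constant, spectral algorithms refute instances with $\widetilde O(n)(n/s)^{k/2-1}$ constraints in time $n^{O(s)}$~\cite{GKM22,HKM23}. This matches the bound for fully random instances~\cite{RRS17}, and the sum-of-squares hierarchy cannot improve the exponent~\cite{KMOW17}.

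\medskip
\noindent\textbf{Refutation witnesses.}
Feige, Kim and Ofek~\cite{FKO06} discovered that nondeterminism does better. Random 3-SAT has witnesses of unsatisfiability of polynomial size at $O(n^{1.4})$ clauses, whereas the spectral algorithms need about $n^{1.5}$; see~\cite{Wit17} for larger $k$. The witness is a family of nearly disjoint even covers, and extending it to worst-case hypergraphs was a main motivation for Feige's conjecture. The extension in~\cite{GKM22} needs $\widetilde O(n^{1.4})$ clauses for $k=3$ and $\widetilde O(n^{\frac k2-\frac{k-2}{2(k+8)}})$ clauses in general.

This leaves two questions about smoothed formulas. First, what happens below these densities? Disjoint even covers of size $r$ can show only that about a $1/r$ fraction of the XOR constraints fail. Once that is too little, the argument gives nothing, however much time the verifier has. Second, for $k\ge4$ the exponent depends on the cost of refuting XOR to a small accuracy $\eps$. For odd arity this cost is a factor $\eps^{-5}$ in~\cite{GKM22} and $\eps^{-4}$ in~\cite{HKM23}. The latter paper asks for $\eps^{-2}$, which is known when the hypergraph is random~\cite{dT23,CdX26}.

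\subsection{Our results}

Throughout, $k$ is fixed, implied constants depend only on $k$, and logarithms are natural. Hypergraphs may have repeated hyperedges, whose copies count as different hyperedges. An algorithm \emph{certifies} a statement if it outputs that statement, and it is never allowed to output a false one. A random set $X$ is \emph{$q$-spread} if $\Pr[T\subseteq X]\le q^{|T|}$ for every set $T$. For example, a uniformly random set of $r$ out of $m$ hyperedges is $(r/m)$-spread.

\begin{theorem}[Spread Moore bound]\label{thm:spread}
For every $k\ge2$ there is $K$ such that the following holds for all integers $1\le r\le n/2$. Let $\cH$ be a $k$-uniform hypergraph with $n$ vertices and $m\ge Kn(n/r)^{k/2-1}$ hyperedges. Then there are $\ell=O(\log(m/r))$ and jointly distributed, disjoint random sets $F_1,\dots,F_\ell\subseteq\cH$ such that
\begin{enumerate}
\item[(i)] $F=F_1\cup\dots\cup F_\ell$ is always an even cover with more than $r$ hyperedges;
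\item[(ii)] each $F_j$ has at most $r$ hyperedges and is $(8kr/m)$-spread.
\end{enumerate}
\end{theorem}

There is no logarithmic loss in the density, so discarding surplus hyperedges recovers Feige's conjecture. The parameter in (ii) cannot be smaller than $r/(\ell m)$, because $\E|F|>r$.

Spread even covers let a verifier get past the fraction $1/r$. In time $n^{O(s)}$ it can certify a fraction of about $s/r$.

\begin{theorem}[Witnesses for semirandom XOR]\label{thm:xor}
For every $k\ge2$ there are $K$ and a deterministic verifier with the following property. Let $1\le s,r\le n/2$ be integers with $r\ge Ks\log(n/s)$, and let $\cH$ be $k$-uniform with $n$ vertices and $m\ge Kn(n/r)^{k/2-1}$ hyperedges. There is a witness, depending only on $\cH$, $r$ and $s$, with which the verifier runs in time $\poly(m)(n/s)^{O(s)}$ and, with probability $1-O(1/n)$ over uniform signs, certifies that every assignment violates a fraction at least
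\[
 \frac{s}{Kr\log^4(n/r)}
\]
of the constraints.
\end{theorem}

Appendix~\ref{app:lower} shows that for $k\ge3$ the ratio $s/r$ is optimal, up to logarithmic factors, among certificates that add up degree-$s$ inequalities, each derived from a single even cover.

Our next result answers the question from~\cite[Section~4]{HKM23}.

\begin{theorem}[Strong refutation with $\eps^{-2}$]\label{thm:strong}
For every $k\ge2$ there are $K$ and an algorithm that, given an integer $1\le r\le n/2$ and $\eps\in(0,1)$, runs in time $\poly(m)(n/r)^{O(r)}$ and has the following guarantee. On a semirandom $k$-XOR instance with $n$ variables and
\[
 m\ge Kn(n/r)^{k/2-1}\,\eps^{-2}\log(n/r)
\]
constraints, with probability $1-O(1/n)$ it certifies that $\bigl|\sum_Cb_Cx_C\bigr|\le\eps m$ for all $x\in\{\pm1\}^n$.
\end{theorem}

Together, these give witnesses for smoothed formulas over the whole range of densities. Put
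\[
 \gamma_k=\frac k2-1-\frac{k-2}{2(k+2)} .
\]

\begin{theorem}[Witnesses for smoothed $k$-SAT]\label{thm:sat}
For every $k\ge3$ there are $K$ and a nondeterministic algorithm that, given an integer $1\le s\le n/2$, runs in time $\poly(m)(n/s)^{O(s)}$ and accepts only unsatisfiable formulas. It accepts a $p$-smoothed $k$-SAT formula with $n$ variables and
\[
 m\ge Kp^{-k}\,n\,(n/s)^{\gamma_k}\log^9(n/s)
\]
clauses with probability $1-O(1/n)$. For $p=1/2$ the witness can be chosen before the signs are drawn.
\end{theorem}

The same holds for every $k$-ary Boolean predicate that is not identically true, since each of its constraints implies a clause. For constant $p$ and $m=\Delta n\le n^k$, the witness has size $\exp(\widetilde O(1+n/\Delta^{1/\gamma_k}))$, while the spectral algorithms take time $\exp(\widetilde O(1+n/\Delta^{2/(k-2)}))$. The exponent is smaller by a power of $n$ when $\Delta=n^c$ with $0<c<\frac k2-1$.\footnote{This is the range of interest here. At bounded density, refutations of size $2^{O(n/\log\log n)}$ have been announced for 3-SAT~\cite{US26}.} For example, $n/\Delta^2$ becomes $n/\Delta^{5/2}$ when $k=3$, and $n/\Delta$ becomes $n/\Delta^{6/5}$ when $k=4$.

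At $s=1$ the threshold is $\widetilde O(n^{\frac k2-\frac{k-2}{2(k+2)}})$. Inserting the bounds of~\cite{HKM23} into the argument of~\cite{GKM22} gives this for odd $k$, but has $k+6$ in place of $k+2$ for even $k$. For smoothed 4-SAT the exponent thus drops from $19/10$ to $11/6$. As in~\cite{FKO06}, we prove that the witnesses exist and do not show how to find them quickly.

\paragraph{Key ideas.}
The known proofs of the Moore bound walk on a Kikuchi graph one move at a time. We make $r$ moves at once, in such a way that the moves of each step are exactly independent and uniform. Two such walks with the same endpoints then differ by a set that has even degrees and spread parts. The difficulty is that almost everything might cancel. If it does, the polynomial method of~\cite{BKNPW26} shows that a move can be guessed from a short list, either before it is made or afterwards. A counting argument excludes the first possibility. An entropy argument excludes the second, since the endpoints and a short linear hash of the walk hold too little information.

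The verifier checks that a list of even covers is spread up to order $s$, and that their signs are uncorrelated with any $s$ hyperedges. Soundness comes from approximating parity by a polynomial of degree $s$. Certifying distance by the moments of a list of short dual vectors is an idea of Aharonov and Regev~\cite{AR05} for lattices, where higher moments were used for a trade-off with time in~\cite{ABB23}.

For Theorem~\ref{thm:strong} we keep the hypergraph decomposition of~\cite{GKM22,HKM23} and the reweighting and edge deletion of~\cite{HKM23}. The new step is to treat each bucket of the decomposition as one subexponential random matrix. The deletion threshold then affects only the tail of that matrix, and not its variance.

\paragraph{Organization.}
Section~\ref{sec:witness} describes the verifier and derives Theorem~\ref{thm:xor} from Theorem~\ref{thm:spread}. Sections~\ref{sec:spread}, \ref{sec:strong} and~\ref{sec:sat} prove Theorems~\ref{thm:spread}, \ref{thm:strong} and~\ref{thm:sat}, respectively.

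\section{Warm-up: witnesses from spread even covers}\label{sec:witness}

We begin by explaining why spreadness is useful. For $F\subseteq\cH$ write $b_F=\prod_{C\in F}b_C$.

\begin{definition}[Witness]\label{def:witness}
Let $\ell,s\ge1$ be integers and let $q>0$. An \emph{$(\ell,q,s)$-witness} is a nonempty list $\cF$ of even covers, each with a partition $F=F_1\cup\dots\cup F_\ell$ into possibly empty parts. Put
\[
 M=\sum_{a\le s}\binom ma,\qquad \beta=\frac1{500\,\ell\,4^sM}.
\]
The witness \emph{passes} if the following hold for every $T\subseteq\cH$ with $|T|\le s$, where $F$ is uniform in $\cF$:
\begin{enumerate}
\item[(W1)] $\Pr[T\subseteq F_j]\le2q^{|T|}$ for every $j\in[\ell]$;
\item[(W2)] $\bigl|\E[b_F\one(T\subseteq F)]\bigr|\le\beta$.
\end{enumerate}
\end{definition}

These conditions can be checked in time polynomial in $M$ and the length of the witness.

\begin{lemma}[Soundness]\label{lem:sound}
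If an $(\ell,q,s)$-witness passes, then every assignment violates at least $s/(10^6\ell^4q)$ constraints.
\end{lemma}

\subsection{The first moment}

Suppose that the witness passes. Fix an assignment $x$, let $\cE$ be the set of constraints that it violates, and put $\mu=q|\cE|$. Let $X=|F\cap\cE|$ and $X_j=|F_j\cap\cE|$. Since $F$ is an even cover, $b_F=\prod_{C\in F}b_Cx_C=(-1)^X$. Hence
\begin{equation}\label{eq:parity}
 \E[b_F(-1)^X]=1 .
\end{equation}
Now $|(-1)^X-1|\le2X$, and $\E X\le2\ell\mu$ by (W1). With (W2) for $T=\emptyset$, this gives $1\le\beta+4\ell\mu$, so
\begin{equation}\label{eq:first}
 \mu\ge\frac1{8\ell}.
\end{equation}
This is essentially the argument of~\cite{FKO06}. It approximates $(-1)^X$ by a constant, which works only if most even covers miss $\cE$.

\subsection{Higher moments}

We now need a better approximation. The variables $X_j$ may be strongly correlated, so the error has to be controlled by the largest of them. For an integer $Y\ge0$ let $\Phi(Y)=\sum_{a\le s}\binom Ya$.

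\begin{lemma}[Approximating parity]\label{lem:approx}
There is a real polynomial $f(X)=\sum_{a\le s}f_a\binom Xa$ with $|f_a|\le112\,\ell\,4^s$ such that, for all integers $X,Y$ with $0\le X\le\ell Y$,
\[
 |f(X)-(-1)^X|\le128\,\ell\,e^{-s/(6000\ell^2)}\,\Phi(Y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sound} by Lemma~\ref{lem:approx}]
We have $f(X)=\sum_Tf_{|T|}\one(T\subseteq F)$, summed over $T\subseteq\cE$ with $|T|\le s$. So (W2) gives $|\E[b_Ff(X)]|\le1/4$. In the same way, (W1) gives $\E\,\Phi(X_j)\le2(1+q)^{|\cE|}\le2e^\mu$. Apply Lemma~\ref{lem:approx} with $Y=\max_jX_j$ and use $\Phi(Y)\le\sum_j\Phi(X_j)$. By~\eqref{eq:parity},
\[
 1\le\frac14+256\,\ell^2\exp\Bigl(\mu-\frac s{6000\ell^2}\Bigr).
\]
As $\log(342\ell^2)\le6\ell$, we get $\mu\ge s/(6000\ell^2)-6\ell$. If $s\ge72000\ell^3$, then $\mu\ge s/(12000\ell^2)$. Otherwise~\eqref{eq:first} gives $\mu\ge s/(576000\ell^4)$.
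\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The Laguerre polynomials $\cL_a(y)=\sum_{j\le a}\binom aj(-y)^j/j!$ satisfy
\[
 (1-w)\sum_{a\ge0}w^a\cL_a(y)=e^{-yw/(1-w)}\quad(|w|<1),
 \qquad |\cL_a(y)|\le e^{y/2}\quad(y\ge0);
\]
see~\cite[Chapter~22]{AS64}. Put $\lambda=16\ell$, $y=X/\lambda$ and $w=-\mathrm i\pi\lambda/(1-\mathrm i\pi\lambda)$. Then the series equals $e^{\mathrm i\pi X}=(-1)^X$. Let $f(X)$ be the real part of its truncation to $a\le s$.

With $\kappa=1/(1+\pi^2\lambda^2)$ we have $|1-w|^2=\kappa$ and $|w|^2=1-\kappa$. Therefore
\[
 \frac{|1-w|}{1-|w|}\le\frac2{\sqrt\kappa}\le112\ell,
 \qquad |w|\le e^{-\kappa/2}\le e^{-1/(6000\ell^2)} .
\]
For $0\le X\le s$ it follows that $|f(X)|\le112\ell e^{y/2}\le112\ell\,2^s$. The coefficient $f_a$ is the $a$th forward difference of $f$ at $0$, so $|f_a|\le112\ell\,4^s$.

For the error, note that $y\le Y/16$. If $y\le s$, the tail of the series is at most $112\ell|w|^se^{y/2}$, and $e^{y/2}\le2^{\min(Y,s)}\le\Phi(Y)$. If $y>s$, then $|\cL_a(y)|\le2^sy^s/s!\le(2ey/s)^s$ for every $a\le s$. The error is then at most
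\[
 1+112\ell\,(2ey/s)^s\le128\ell\,2^{-s}(Y/s)^s\le128\ell\,2^{-s}\binom Ys .
\]
Both cases give the stated bound.
\end{proof}

\subsection{Constructing the witness}

\begin{proof}[Proof of Theorem~\ref{thm:xor} by Theorem~\ref{thm:spread}]
Let $m_0=\lceil K_0n(n/r)^{k/2-1}\rceil$, where $K_0$ is a large constant for which Theorem~\ref{thm:spread} holds. The constant $K$ is chosen after $K_0$. Suppose first that the hypergraph has $m\in[m_0,2m_0]$ hyperedges. Theorem~\ref{thm:spread} gives a random even cover $F$ with $q=8kr/m\le1$ and $\ell=O(\log(m/r))=O(\log(n/r))$.

No value of $F$ is likely. Indeed, some part has at least $a=\lceil r/\ell\rceil$ elements, and $|F|\le\ell r$. So for every possible value $F^*$,
\[
 \Pr[F=F^*]\le\ell\binom{\ell r}aq^a\le\ell(e\ell^2q)^a\le\ell(r/m)^{a/2}\le\ell e^{-cr}
\]
for some $c=c(k)>0$. The third inequality holds because $m/r\ge K_0$ is large.

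Let $\cF$ consist of $N=\lceil nM/\beta^2\rceil$ independent samples. Since $q^s\ge(s/m)^s\ge1/M$, Hoeffding's inequality shows that (W1) fails with probability at most $\ell Me^{-2N/M^2}\le1/4$. Let $\zeta$ be the probability that two independent uniform entries of $\cF$ are the same even cover. Its expectation is at most $\ell e^{-cr}+1/N$. We can therefore fix a list that satisfies (W1) and has $\zeta\le2(\ell e^{-cr}+1/N)$.

Now draw the signs. As $\E_b[b_Fb_{F'}]=\one(F=F')$, the average in (W2) has second moment at most $\zeta$. So the witness fails with probability at most
\[
 M\zeta/\beta^2\le2/n+2\ell e^{-cr}M/\beta^2 .
\]
We have $m/s=O((n/s)^{k/2})$ and $M\le(em/s)^s$. Hence $n$, $\ell$, $M$, $1/\beta$ and $N$ are all at most $(n/s)^{O(s)}$. This bounds the running time. It also makes the failure probability at most $4/n$, because $r\ge Ks\log(n/s)$. When the witness passes, Lemma~\ref{lem:sound} certifies a violated fraction $\Omega(s/(r\log^4(n/r)))$.

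For general $m$, split $\cH$ into groups with between $m_0$ and $2m_0$ hyperedges and give a witness for each. The verifier adds the bounds of Lemma~\ref{lem:sound} over the groups that pass. By Markov's inequality, at least half of them pass with probability at least $1-8/n$.
\end{proof}

\section{The spread Moore bound}\label{sec:spread}

In this section we prove Theorem~\ref{thm:spread}, treating even and odd $k$ together. Write $t=n/r\ge2$, so that the hypothesis is $m\ge Krt^{k/2}$, and write $\oplus$ for symmetric difference. The proof has four steps.
\begin{itemize}
\item \textbf{Buckets and moves.} We group the hyperedges into buckets with a common center. A move is a pair of hyperedges from one bucket.
\item \textbf{A parallel walk.} We define a stationary walk whose steps consist of $r$ independent moves, and show that the bucket of a move is hard to guess from the current state.
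\item \textbf{Short lists.} If the endpoints of a walk nearly determine the hyperedges it uses, then the bucket of its last move lies on one of two short lists.
\item \textbf{Entropy.} At some time along the walk, it is unlikely to lie on either.
\end{itemize}

\paragraph{Hypergraph decomposition.}
We use the decomposition of~\cite{GKM22,HKM23}, with an integer parameter $\theta\ge2$ that will be needed in Section~\ref{sec:strong}. For $i\in[k]$ let
\[
 \tau_i=\bigl\lceil\theta\max\{1,t^{k/2-i}\}\bigr\rceil .
\]
Go through $i=k,k-1,\dots,1$. As long as some $i$-set $U$ lies in at least $\tau_i$ remaining hyperedges, remove exactly $\tau_i$ of them. They form a \emph{full bucket} of \emph{type} $i$ with \emph{center} $U$. At the end, assign each remaining hyperedge to one of its vertices. This creates at most $n$ more buckets of type $1$, each with fewer than $\tau_1$ hyperedges.

Larger centers are processed first. So, for a bucket $B$ of type $i$ and a set $V$ of at most $k-i$ vertices outside its center,
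\begin{equation}\label{eq:codeg}
 |\{C\in B:V\subseteq C\}|\le\tau_{i+|V|}.
\end{equation}
When the type $i$ is understood we write $h=k-i$. Note that
\begin{equation}\label{eq:tau}
 \tau_i\,t^{-h}\ge\theta\,t^{-k/2}.
\end{equation}

\begin{definition}[States and moves]\label{def:moves}
For every hyperedge $C$ in a bucket with center $U$, fix a partition $C\setminus U=C^0\cup C^1$ with $|C^0|=\lceil h/2\rceil$ and $|C^1|=\lfloor h/2\rfloor$. A \emph{state} is a pair $S=(S^0,S^1)$ of subsets of $[n]$, viewed as a subset of $[n]\times\{0,1\}$. For $G\subseteq\cH$ let $\st G=\bigoplus_{C\in G}(C^0,C^1)$.

A \emph{move} is an ordered pair $g=(C_1,C_2)$ of different hyperedges in the same bucket $B(g)$. Its reverse is $\bar g=(C_2,C_1)$, and we put $P(g)=(C_1^0,C_2^1)$. Thus $|P(g)|=h$ and $P(g)\oplus P(\bar g)=\st{\{C_1,C_2\}}$. The \emph{load} of a bucket $B$ at a state $S$ is
\[
 w_B(S)=|\{C\in B:C^0\subseteq S^0\}|+|\{C\in B:C^1\subseteq S^1\}| .
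\]
\end{definition}

The next lemma is the estimate behind edge deletion in~\cite{HKM23}.

\begin{lemma}[Loads are small]\label{lem:load}
Let $g$ be a move, and let $W$ be a $(2/t)$-spread random state. Then $\E\,w_{B(g)}(W\cup P(g))\le4^{k+1}\theta$.
\end{lemma}

\begin{proof}
Let $g=(C_1,C_2)$ have type $i$. Consider the first term of the load, and put $a=\lceil h/2\rceil$. Group the hyperedges $C\in B(g)$ according to $V=C^0\cap C_1^0$. There are at most $2^k$ groups. By~\eqref{eq:codeg}, the expected contribution of each is at most
\[
 \tau_{i+|V|}(2/t)^{a-|V|}\le2^{k+1}\theta\max\{t^{|V|-a},\,t^{k/2-i-a}\}\le2^{k+1}\theta,
\]
because $|V|\le a$ and $k/2-i-\lfloor h/2\rfloor\le(1-i)/2\le0$. The same calculation with $a=\lfloor h/2\rfloor$ and $V=C^1\cap C_2^1$ bounds the second term.
\end{proof}

\paragraph{The parallel walk.}
For the rest of this section take $\theta=2$. The buckets that are not full contain at most $n\tau_1\le m/2$ hyperedges. So we can fix a type $i$ whose full buckets cover a set $\cH'$ of at least $m/(2k)$ hyperedges. Let $\cM$ be the set of moves in these buckets. By~\eqref{eq:tau},
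\begin{equation}\label{eq:moves}
 |\cM|\,t^{-h}=|\cH'|(\tau_i-1)\,t^{-h}\ge\frac{Kr}{2k}.
\end{equation}
The buckets have equal size, so each coordinate of a uniform move is uniform in $\cH'$.

Put $\delta=e^{-10}$ and $\rho=\delta/(3kt)$. A \emph{random step} is a tuple $\sigma=(W,g_1,\dots,g_r)$ of independent variables. The state $W$ contains each element of $[n]\times\{0,1\}$ independently with probability $\rho$, and each $g_a$ is uniform in $\cM$. Note that $\E|W|\le\delta r$. Define
\[
 \tail(\sigma)=W\oplus\bigoplus_{a=1}^rP(g_a),\qquad
 \head(\sigma)=W\oplus\bigoplus_{a=1}^rP(\bar g_a).
\]
These two states have the same distribution.

Let $\sigma_1$ be a random step. Given $\sigma_1,\dots,\sigma_{u-1}$, let $\sigma_u$ be a random step conditioned on $\tail(\sigma_u)=\head(\sigma_{u-1})$. By induction, every $\sigma_u=(W_u,g_{u,1},\dots,g_{u,r})$ has the distribution of a random step. Put $S_0=\tail(\sigma_1)$ and $S_u=\head(\sigma_u)$. Let $G_u\subseteq\cH'$ be the set of hyperedges that occur an odd number of times in the first $u$ steps. Then $S_u=S_0\oplus\st{G_u}$.

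\paragraph{Guessing a bucket.}
The proof rests on two lemmas that pull in opposite directions. We write $g_{<a}=(g_1,\dots,g_{a-1})$ and $g_{>a}=(g_{a+1},\dots,g_r)$, and identify subsets of $\cH'$ with vectors in $\F_2^{\cH'}$.

\begin{lemma}[Buckets are hard to guess]\label{lem:guess}
Suppose that $K$ is large enough. Let $\sigma$ be a random step and let $a\in[r]$. Let $\cQ$ be a random list of at most $2(k+4)r$ buckets that is conditionally independent of $\sigma$ given $(\tail(\sigma),g_{<a})$. Then $\Pr[B(g_a)\in\cQ]\le\delta$. The same holds with $(\head(\sigma),g_{>a})$ in place of $(\tail(\sigma),g_{<a})$.
\end{lemma}

\begin{lemma}[Short lists]\label{lem:lists}
Let $\cA\subseteq\F_2^{\cH'}$, and suppose that every function $\cA\to\F_2$ agrees with a polynomial of degree at most $d$. Then each $G\in\cA$ can be given a list $\Out(G)$ of at most $2d$ buckets with the following property. If two different points $G,G'\in\cA$ agree outside a bucket $B$, then $B\in\Out(G)\cup\Out(G')$.
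\end{lemma}

We also use two standard facts. First, every $\F_2$-valued function on a Hamming ball of radius $d$ agrees with a polynomial of degree at most $d$: after moving the center to the origin, all multilinear monomials of higher degree vanish on the ball. Second, write $\Ent$ for entropy and $\MI$ for mutual information. Suppose that an event determined by $(X,Y,Z)$ has probability at most $\delta$ once $Z$ is resampled from its conditional distribution given $Y$. Then its true probability is at most
\begin{equation}\label{eq:kl}
 \frac{\MI(X;Z\mid Y)+\log2}{\log(1/\delta)} .
\end{equation}
Indeed, $\MI(X;Z\mid Y)$ is the relative entropy between the two distributions, and we apply the data processing inequality to the indicator of the event.

\begin{proof}[Proof of Theorem~\ref{thm:spread} by Lemmas~\ref{lem:guess} and~\ref{lem:lists}]
\emph{Choosing a time.}
Fix a linear map $\phi:\F_2^{\cH'}\to\F_2^{z}$ whose kernel contains no nonzero vector of weight at most $2r$. A random map shows that we can take $z=O(r\log(m/r))$. The map $\phi$ is injective on every Hamming ball of radius $r$. Put $Z_u=(S_0,\phi(G_u))$.

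Given $\sigma_u$, the pairs $(S_{u-1},Z_{u-1})$ and $(S_u,Z_u)$ determine each other. By the Markov property, $\Ent(\sigma_u\mid S_{u-1},Z_{u-1})=\Ent(\sigma_u\mid S_{u-1})$. This equals $\Ent(\sigma_u\mid S_u)$, since $S_{u-1}$ and $S_u$ are functions of $\sigma_u$ with the same distribution. Hence
\begin{align*}
 \Ent(S_u,Z_u)-\Ent(S_{u-1},Z_{u-1})
 &=\Ent(\sigma_u\mid S_u)-\Ent(\sigma_u\mid S_u,Z_u)\\
 &=\MI(\sigma_u;Z_u\mid S_u)\ \ge\ \sum_{a=1}^r\MI(g_{u,a};Z_u\mid S_u,g_{u,>a}).
\end{align*}
We have $\E|S_u|\le(k+1)r$. Comparing with the distribution proportional to $t^{-|S|}$ gives $\Ent(S_u)\le(k+1)r\log t+2n\log(1+1/t)=O(r\log t)$. As $t\le m/r$, there is an integer $L=O(\log(m/r))$ with $\Ent(S_u,Z_u)\le Lr$ for all $u$. Summing the display over $u\in[L]$, we find $u\in[L]$ and $a\in[r]$ such that
\begin{equation}\label{eq:time}
 \MI(g_{u,a};Z_u\mid S_u,g_{u,>a})\le1 .
\end{equation}
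Fix them, and write $g=g_{u,a}$. Order all moves by step, and by index within a step. Let $G^-$ be the set of hyperedges used an odd number of times before $g$, and let $G^+$ be the corresponding set just after $g$. Put $S^\pm=S_0\oplus\st{G^\pm}$. Each $S^\pm$ is the symmetric difference of $W_u$ and $r$ states of size $h$, so $|S^\pm|\le|W_u|+kr$.

For each sign, resample the whole walk conditionally on $(S_0,S^\pm)$, and let $\widetilde G^\pm$ be the resulting copy of $G^\pm$. We claim that
\begin{equation}\label{eq:far}
 \Pr\bigl[\,|G^\pm\oplus\widetilde G^\pm|>r\,\bigr]>\tfrac14\qquad\text{for at least one sign.}
\end{equation}

\emph{Proof of~\eqref{eq:far}.}
Suppose not. Fixing the best value of $\widetilde G^\pm$ for each pair of endpoints gives functions $c^\pm$ with $\Pr[\,|G^\pm\oplus c^\pm(S_0,S^\pm)|>r\,]\le1/4$. Call the walk \emph{typical} if neither of these two events occurs and $|W_u|\le r$. The walk is typical with probability at least $1/2-\delta$.

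For each value of $S_0$, let $\cA(S_0)$ consist of the sets $G$ for which $S=S_0\oplus\st G$ has size at most $(k+1)r$ and $G$ is within distance $r$ of $c^-(S_0,S)$ or $c^+(S_0,S)$. We check that Lemma~\ref{lem:lists} applies with $d=(k+4)r$. It suffices to represent the indicator of a point $G\in\cA(S_0)$. Let $S$ be its state. The state is an affine function of the point and lies in a ball of radius $(k+1)r$. So a polynomial of degree at most $(k+1)r$ selects the points with state $S$. These lie in two balls of radius $r$. For a ball containing $G$, multiply by a polynomial of degree at most $r$ that equals the indicator of $G$ on that ball. For a ball not containing $G$, choose $r+1$ coordinates where $G$ differs from the center, and multiply by the indicator of agreeing with $G$ on all of them. The total degree is at most $(k+3)r+1\le d$.

Let $\Out_{S_0}$ denote the resulting lists, taken to be empty outside $\cA(S_0)$. On a typical walk, $G^-$ and $G^+$ are different points of $\cA(S_0)$ that agree outside $B(g)$. Thus
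\begin{equation}\label{eq:either}
 B(g)\in\Out_{S_0}(G^-)\cup\Out_{S_0}(G^+)\qquad\text{on every typical walk.}
\end{equation}

The pair $(S_0,G^-)$ is conditionally independent of $\sigma_u$ given $(S_{u-1},g_{u,<a})$. By Lemma~\ref{lem:guess}, the first list contains $B(g)$ with probability at most $\delta$.

For the second list, note that $(Z_u,S_u,g_{u,>a})$ determines $S_0$, $S^+$ and $\phi(G^+)$. Let $\widehat G$ be the unique point within distance $r$ of $c^+(S_0,S^+)$ with $\phi(\widehat G)=\phi(G^+)$, or the empty set if there is none. Then $\widehat G=G^+$ on a typical walk, and $\Out_{S_0}(\widehat G)$ is a function of $(Z_u,S_u,g_{u,>a})$. If $Z_u$ is resampled given $(S_u,g_{u,>a})$, then by Lemma~\ref{lem:guess} this list contains $B(g)$ with probability at most $\delta$. By~\eqref{eq:kl} and~\eqref{eq:time}, the true probability is at most $(1+\log2)/10<1/5$. Now~\eqref{eq:either} gives $1/2-\delta\le\delta+1/5$, a contradiction.

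\emph{The even cover.}
Take a sign for which~\eqref{eq:far} holds, and let $F=G^\pm\oplus\widetilde G^\pm$. The two walks have the same endpoints, so $\st F=\emptyset$. Also $F$ meets each bucket in an even number of hyperedges, so the centers cancel. Thus every vertex has even degree in $F$.

Each of the $2L$ steps of the two walks supplies two sequences of hyperedges, the first and the second coordinates of its moves. Each sequence consists of $r$ independent uniform elements of $\cH'$. It therefore contains a given set $T$ with probability at most $(2kr/m)^{|T|}$. Assign each element of $F$ to the first of these $\ell=4L$ sequences that contains it. This defines $F_1,\dots,F_\ell$. Finally, condition on $|F|>r$. This multiplies probabilities by at most $4$, so every part is $(8kr/m)$-spread.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
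Reversing all the moves and their order exchanges the two statements, so we prove the first. We may generate $\cQ$ from $(\tail(\sigma),g_{<a})$ and a seed independent of $\sigma$. Fix the seed and all the moves other than $g=g_a$. The list is now a function $\cQ(S)$ of $S=W\oplus P(g)$, while $W$ and $g$ keep their joint distribution.

The probability that $W$ meets $P(g)$ is at most $k\rho\le\delta/3$. Put $\eta=6\cdot4^{k+1}/\delta$. By Lemma~\ref{lem:load}, the probability that $w_{B(g)}(W\cup P(g))>\eta$ is at most $\delta/3$. Outside these two events, $P(g)\subseteq S$ and $w_{B(g)}(S)\le\eta$.

Let $\pi$ be the distribution of $W$. A given pair $(S,g)$ with $P(g)\subseteq S$ occurs with probability $\pi(S\setminus P(g))/|\cM|\le\pi(S)\rho^{-h}/|\cM|$. A bucket with load at most $\eta$ at $S$ has at most $\eta^2$ moves with $P(g)\subseteq S$. Sum over $S$ and over such buckets in $\cQ(S)$, and use~\eqref{eq:moves}:
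\[
 \Pr[B(g)\in\cQ]\le\frac{2\delta}3+\frac{2(k+4)r\,\eta^2}{|\cM|\rho^h}
 \le\frac{2\delta}3+\frac{4k(k+4)\eta^2(3k/\delta)^k}{K}.
\]
This is at most $\delta$ for large $K$.
\end{proof}

The last proof is the dimension count of~\cite[Lemma~2.5]{BKNPW26}. We count buckets instead of neighbors, so no bound on degrees is needed.

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Choose $|\cA|$ monomials of degree at most $d$ that form a basis for the functions on $\cA$. For a bucket $B$, partition $\cA$ into classes of points that agree outside $B$, and let $n_B$ be the number of classes. A monomial with no variable in $B$ is constant on each class. So at least $|\cA|-n_B$ basis monomials have a variable in $B$, and $\sum_B(|\cA|-n_B)\le d|\cA|$.

At most $2(|\cA|-n_B)$ points lie in classes with more than one element. Hence some point $G$ lies in such a class for at most $2d$ buckets. Let these buckets form $\Out(G)$. Delete $G$ and repeat, which is possible because the hypothesis passes to subsets. For any two points as in the statement, $B$ is on the list of the one deleted first.
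\end{proof}

\section{Strong refutation of semirandom \texorpdfstring{$k$}{k}-XOR}\label{sec:strong}

In this section we prove Theorem~\ref{thm:strong}. We may assume that $n\ge8k$. Replacing $r$ by $\max\{r,k\}$ preserves the hypothesis and the form of the running time, so we also assume $r\ge k$. Put $t=n/r$ and $\theta=\lceil6k^2/\eps^2\rceil$. Decompose $\cH$ as in Section~\ref{sec:spread}, this time keeping all buckets. Since $m\ge n\tau_1$, there are at most $2m/\tau_i$ buckets of type $i$.

\paragraph{Reduction to moves.}
Fix a type $i$, and let $\psi_i(x)$ be the sum of $b_Cx_C$ over the hyperedges in buckets of this type. It suffices to certify $|\psi_i|\le\eps m/k$. By Cauchy--Schwarz over the buckets,
\begin{equation}\label{eq:cs}
 \psi_i(x)^2\le\frac{2m}{\tau_i}\bigl(m+\Psi(x)\bigr),\qquad
 \Psi(x)=\sum_{(C_1,C_2)}b_{C_1}b_{C_2}x_{C_1}x_{C_2},
\end{equation}
where the sum is over the moves of type $i$. There are at most $m\tau_i$ of them.

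\paragraph{Kikuchi matrix and edge deletion.}
Our matrix is indexed by the $N=\binom nr^2$ states with $|S^0|=|S^1|=r$. For a move $g$, consider the states $W$ that are disjoint from $P(g)\cup P(\bar g)$ and have $|W^0|=r-\lceil h/2\rceil$ and $|W^1|=r-\lfloor h/2\rfloor$. Each gives an \emph{arc} labeled $g$ from $W\cup P(g)$ to $W\cup P(\bar g)$. Loops and parallel arcs are allowed. The number of choices of $W$ is at least
\[
 \alpha_0=\binom{n-2k}{r-\lceil h/2\rceil}\binom{n-2k}{r-\lfloor h/2\rfloor}=\Omega(t^{-h}N),
\]
where we used $k\le r\le n/2$ and $n\ge8k$.

A uniform choice of $W$ is $(2/t)$-spread, since $r/(n-2k)\le2/t$. Put $\eta=4^{k+2}\theta$. By Lemma~\ref{lem:load} and Markov's inequality, for at least half of the choices the bucket $B(g)$ has load at most $\eta$ at both ends of the arc. Keep exactly $\alpha=\lceil\alpha_0/2\rceil$ such choices, the same ones for $g$ and $\bar g$, and delete all other arcs.

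Give an arc labeled $(C_1,C_2)$ the sign $b_{C_1}b_{C_2}$. Let $A_B$ be the signed adjacency matrix of the arcs from bucket $B$, which is symmetric. Let $D_B$ be the diagonal matrix that counts these arcs leaving each state. Define
\[
 A=\sum_BA_B,\qquad d=\frac{\alpha m\tau_i}N,\qquad \Gamma=dI+\sum_BD_B,\qquad X_B=\Gamma^{-1/2}A_B\Gamma^{-1/2}.
\]
Then $\tr\Gamma\le2\alpha m\tau_i$, and~\eqref{eq:tau} gives $d=\Omega(\theta mt^{-k/2})$. The deletion and the matrix $\Gamma$ do not depend on the signs. So the matrices $X_B$ are independent and have mean zero. The point of the next lemma is that $\eta$ does not appear in the second moment.

\begin{lemma}[Moments of a bucket]\label{lem:moments}
For every bucket $B$ and every integer $j\ge2$,
\[
 \E X_B^j\preceq\frac{j!}2\Bigl(\frac{2\eta}d\Bigr)^{j-2}\cdot\frac8d\,\Gamma^{-1}D_B .
\]
\end{lemma}

\begin{fact}[{Subexponential matrix Bernstein inequality~\cite[Theorem~6.2]{Tro12}}]\label{fact:bernstein}
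Let $X_B$ be finitely many independent symmetric $N\times N$ random matrices with mean zero. Suppose that $\E X_B^j\preceq\frac{j!}2R^{j-2}V_B$ for all $j\ge2$, where $V_B\succeq0$ and $\|\sum_BV_B\|\le v$. Then, for $y\ge0$,
\[
 \Pr\Bigl[\lambda_{\max}\Bigl(\sum_BX_B\Bigr)\ge y\Bigr]\le N\exp\Bigl(-\frac{y^2/2}{v+Ry}\Bigr).
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:strong} by Lemma~\ref{lem:moments}]
For each type, the algorithm checks that $A\preceq\Gamma/\theta$. This takes time $\poly(m,N)$.

Suppose that the check succeeds. Given $x$, define a vector of signs by $\xi_S=x_{S^0}x_{S^1}$. The product of its entries at the two ends of an arc labeled $(C_1,C_2)$ is $x_{C_1}x_{C_2}$. Hence $\alpha\Psi(x)=\xi^\top A\xi\le\tr(\Gamma)/\theta$, which gives $\Psi(x)\le2m\tau_i/\theta$. Since $\tau_i\ge\theta$, inequality~\eqref{eq:cs} yields $\psi_i(x)^2\le6m^2/\theta\le(\eps m/k)^2$.

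To bound the probability of failure, apply Fact~\ref{fact:bernstein} with $v=8/d$, $R=2\eta/d$ and $y=1/\theta$. As $\eta=O(\theta)$, both $v$ and $Ry$ are $O(1/d)$. So the check fails with probability at most $N\exp(-\Omega(d/\theta^2))$. We have $N\le(et)^{2r}$ and
\[
 d/\theta^2=\Omega(\eps^2mt^{-k/2})=\Omega(Kr\log t).
\]
For large $K$ the probability is at most $t^{-r}\le1/n$. A union bound over the $k$ types finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $\E X_B^j=\Gamma^{-1/2}J\,\Gamma^{-1/2}$, where $J=\E[A_B(\Gamma^{-1}A_B)^{j-1}]$. Expand $J$ over walks along $j$ arcs from $B$. A walk contributes only if every hyperedge occurs an even number of times in the $2j$ positions of its labels. Its contribution is then positive and at most $d^{1-j}$.

We count these walks from a given state $S$. First choose a perfect matching of the $2j$ positions such that matched positions will hold the same hyperedge. There are at most $2^jj!$ matchings. Next choose the first arc, in $D_B(S,S)$ ways. Its two hyperedges are different, so this fills two of the $j$ matched pairs. Now follow the walk. For each of the other $j-2$ pairs, choose its hyperedge $C$ when its earlier position is reached. At the current state $S'$ we need $C^0\subseteq(S')^0$ or $C^1\subseteq(S')^1$. This leaves at most $\eta$ choices, since $S'$ is an end of a surviving arc from $B$. A state and a label determine the next state.

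Row $S$ of $J$ therefore has sum at most $2^jj!\,\eta^{j-2}d^{1-j}D_B(S,S)$. A symmetric matrix with nonnegative entries is at most the diagonal matrix of its row sums in the semidefinite order. Hence $J\preceq2^jj!\,\eta^{j-2}d^{1-j}D_B$, and conjugating by $\Gamma^{-1/2}$ gives the lemma.
\end{proof}

\section{Witnesses for smoothed \texorpdfstring{$k$}{k}-SAT}\label{sec:sat}

We combine the two results on XOR through Feige's XOR principle~\cite{Fei02}, as in~\cite{FKO06,GKM22}. Theorem~\ref{thm:strong} shows that a satisfying assignment would satisfy nearly all clauses as parity constraints, and Theorem~\ref{thm:xor} shows that no assignment does.

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Put $\nu=n/s$ and $m_1=\lceil K_1n\nu^{\gamma_k}\log^9\nu\rceil$, for a large constant $K_1$. Negating a literal with probability $p$ is the same as giving it a fresh uniform sign with probability $2p$. For large $K$, a Chernoff bound shows that with probability $1-O(1/n)$ at least $m_1$ clauses receive $k$ fresh signs. The witness names the first $m_1$ of them. Conditioned on which clauses these are, they form a semirandom formula, and we refute that formula. When $p=1/2$ they are simply the first $m_1$ clauses.

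If $\nu$ is below a constant, then exhaustive search takes time $\nu^{O(s)}$, and the formula is satisfiable with probability at most $2^n(1-2^{-k})^{m_1}\le2^{-n}$. So assume that $\nu$ is large.

Write the literals of a clause $C$ as $y_{C,j}=\omega_{C,j}x_{v(C,j)}$, with the value $1$ meaning true. Let $b_C=(-1)^{k+1}\prod_j\omega_{C,j}$. If $x$ satisfies the formula, then
\begin{equation}\label{eq:principle}
 0=\sum_C\prod_{j=1}^k(1-y_{C,j})
 =\sum_C(1-b_Cx_C)+\sum_{\emptyset\ne I\subsetneq[k]}(-1)^{|I|}\sum_C\prod_{j\in I}y_{C,j}.
\end{equation}

Take $r=\lceil s\nu^{1/(k+2)}\rceil$. Since $\nu$ is large, $r$ and $s$ satisfy the conditions of Theorem~\ref{thm:xor}. So does $m_1$, because
\[
 (n/r)^{k/2-1}\le\nu^{\frac{k+1}{k+2}\cdot\frac{k-2}2}=\nu^{\gamma_k}.
\]
With probability $1-O(1/n)$, the witness of that theorem certifies that $\sum_C(1-b_Cx_C)\ge2\eps m_1$ for all $x$, where $\eps=\Theta(\nu^{-1/(k+2)}\log^{-4}\nu)$.

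For each $I$, the inner sum in the last term of~\eqref{eq:principle} is a semirandom XOR instance of arity at most $k-1$. Pad it to arity $k-1$ with at most $k$ dummy variables, and apply Theorem~\ref{thm:strong} with parameter $s$ and accuracy $2^{-k}\eps$. The number of constraints required is
\[
 O\bigl(n\,\nu^{\frac{k-3}2}\eps^{-2}\log\nu\bigr)
 =O\bigl(n\,\nu^{\frac{k-3}2+\frac2{k+2}}\log^9\nu\bigr)
 =O\bigl(n\,\nu^{\gamma_k}\log^9\nu\bigr),
\]
which is at most $m_1$ for large $K_1$. With probability $1-O(1/n)$ all these certificates succeed. They show that the right side of~\eqref{eq:principle} is at least $\eps m_1>0$ for every $x$, so the formula is unsatisfiable. All the checks take time $\poly(m)\nu^{O(s)}$.
\end{proof}

\appendix
\section{A degree lower bound for even cover certificates}\label{app:lower}

Represent a set of violated constraints by $z\in\{0,1\}^{\cH}$, and put $\chi_F(z)=b_F(-1)^{\sum_{C\in F}z_C}$. A \emph{degree-$s$ even cover certificate for $\eps$} is a family of real multilinear polynomials $Q_F(z)$ of degree at most $s$, indexed by even covers, such that
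\[
 Q_F(z)\ge0\ \text{ whenever }\chi_F(z)=1,\qquad
 \sum_FQ_F(z)<0\ \text{ whenever }|z|\le\eps m .
\]
We do not require these inequalities to be easy to check. The proof of Lemma~\ref{lem:sound} produces such a certificate. In its two cases, an entry $F$ of the list contributes
\[
 b_Ff(X)+128\ell e^{-s/(6000\ell^2)}\sum_j\Phi(X_j)-1\qquad\text{or}\qquad b_F+2X-1 .
\]

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Suppose that every even cover of $\cH$ has size at least $g$, where $g\le m$. Let $\eps\in(0,1/2]$ and $1\le s\le c\eps g/\log(1/\eps)$. Then, whatever the signs, there is no degree-$s$ even cover certificate for $\eps$.
\end{proposition}

\begin{proof}
Suppose that there is one. Let the coordinates of $z$ be independent with mean $\eps/2$, and put $\Lambda=(18/\eps)^{s/2}$. For small $c$ we have $2s\le\eps g/2$ and $\Lambda e^{-\eps g/16}<1/4$. By hypercontractivity~\cite[Theorem~10.21]{OD14}, a polynomial $Q$ of degree at most $s$ with $\E Q^2=1$ has $\E Q^4\le\Lambda^2$. H\"older's inequality then gives, for every event $\Omega$,
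\begin{equation}\label{eq:holder}
 \E[|Q|\one_\Omega]\ge\E[Q^2\one_\Omega]^{3/2}/\Lambda .
\end{equation}

Let $Q$ be a nonzero $Q_F$, scaled so that $\E Q^2=1$, and let $\Omega=\{\chi_F=1\}$. In the biased Fourier basis, the weight of $\chi_F$ on degrees at most $2s$ is the probability that a binomial variable with parameters $|F|$ and $1-(1-\eps)^2$ is at most $2s$. This is at most $e^{-\eps g/8}$. Hence $|\E[Q\chi_F]|\le e^{-\eps g/16}$ and $|\E[Q^2\chi_F]|\le\Lambda e^{-\eps g/16}<1/4$. The second bound gives $\E[Q^2\one_\Omega]\ge1/4$. Since $Q\ge0$ on $\Omega$, inequality~\eqref{eq:holder} gives
\[
 \E Q=2\E[Q\one_\Omega]-\E[Q\chi_F]\ge\frac1{4\Lambda}-e^{-\eps g/16}>0 .
\]
Thus $\E\sum_FQ_F\ge0$.

Now let $Q$ be $-\sum_FQ_F$, scaled in the same way. It is positive unless $|z|>\eps m$, an event of probability at most $e^{-\eps m/6}$. By Cauchy--Schwarz and~\eqref{eq:holder},
\[
 \E Q\ge\E|Q|-2e^{-\eps m/12}\ge1/\Lambda-2e^{-\eps g/12}>0,
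\]
which is a contradiction.
\end{proof}

Let $k\ge3$ and take $m=\Theta(n(n/r)^{k/2-1})$ independent uniform hyperedges. The expected number of even covers of size $a$ is at most $(O(ma^{k/2-1}n^{-k/2}))^a$, so with positive probability all even covers have size $\Omega(r)$. For such a hypergraph, Proposition~\ref{prop:lower} shows that a certificate of degree $s$ for $\eps\le1/2$ requires $\eps/\log(1/\eps)=O(s/r)$. This matches Theorem~\ref{thm:xor} up to logarithmic factors.

\end{document}
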